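\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lp}{\lesssim_{\PP}}
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Dimension Exponent for the Weight-Uniform Multiplier Bootstrap in Stationary Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
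\maketitle

\begin{abstract}
We study the block multiplier bootstrap for weighted $\mathcal L^2$-distances between estimated and true autoregressive kernels of a stationary functional time series. For $n$ curves and $p$ basis functions, Cui, Dette and Zhou gave an error bound which is uniform in the weights and vanishes only if $p=o(n^{2/17})$. We prove a new bound for the same procedure under moment, dependence and non-degeneracy conditions of the same type, and mild conditions on the basis. With a logarithmic lag order and a suitable block size, it gives consistency, uniformly in the weights, for $p\le n^c$ and any $c<1/2$, provided that enough moments exist and the dependence decays fast enough. The exponent $1/2$ is optimal: for a $1$-dependent process with all moments, uniform consistency fails along a sequence $p\asymp n^{1/2}$, whatever the block size. For bounded $p$ and lag order and twelve moments, the rate improves from at best $n^{-1/4}$ to $n^{-1/3}$, up to logarithms.
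\end{abstract}

\section{Introduction}

Autoregressions are a standard description of the serial dependence in a sequence of random curves; see \cite{Bosq}. In practice each curve is reduced to $p$ basis coefficients and a vector autoregression of order $b$ is fitted. The reduction becomes accurate only as $p$ grows, so one needs to know how large $p$ may be, relative to the sample size $n$, before inference breaks down.

\cite{CDZ} built specification tests on weighted $\mathcal L^2$-norms of the fitted kernels and calibrated them by a block multiplier bootstrap. Their main result, Theorem 4.2, bounds the Kolmogorov error of this bootstrap uniformly over the weight functions. With $q>9$ moments the bound contains the terms
\begin{equation}\label{old}
b^{7/8}p^{3/2}n^{-1/4+1/q}+bp^{17/6}n^{-1/3}.
\end{equation}
It therefore requires $p=o(n^{2/17})$ and is never smaller than $n^{-1/4}$.

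Their proof uses Gaussian approximation over all convex sets in dimension $bp^2$, developed for time series by \cite{CZ22} and \cite{LYZ}. The Gaussian approximation of the latter paper allows dimensions up to about $n^{2/5}$, and its Frobenius bound for the bootstrap covariance allows $o(n^{1/3})$. Here these ranges mean $p\ll n^{1/5}$ and $p\ll n^{1/6}$, before estimation effects are counted. More is known for linear contrasts in a regression with independent observations. There, least squares inference works up to dimension about $n^{1/2}$, at which point a second-order bias appears; see \cite{Mammen}, \cite{KRW} and \cite{CKR}. These results do not cover dependent data or norms of a $bp\times p$ coefficient matrix.

We show that the threshold for the functional problem is also $n^{1/2}$, although the number of coefficients is then of order $n$. Under the assumptions of Sections \ref{sec2} and \ref{sec4}, and with a suitable block size, the bootstrap error at quantiles above any fixed level is at most
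\[
\frac{b^{3/2}p}{\sqrt n}+\frac{b\sqrt p}{n^{1/3}},
\]
up to logarithms and explicit powers of $p$ and $n$ whose exponents tend to zero as the moment order and the decay exponent of the dependence grow. The error over all quantiles is at most the square root of this bound, and at most $p$ times it. Up to logarithms, the resulting bound is no larger than \eqref{old} whenever \eqref{old} is informative. An example shows that the exponent $1/2$ cannot be raised if uniformity in the weights is required.

The reason for the gain is that the estimated kernel is smooth in its first argument. For every choice of weights the statistic therefore has effective dimension at most of order $bp$, rather than $bp^2$. We use this in three ways. First, the law of the Gaussian version of the statistic is stable under perturbations that are small in a weak, column-weighted norm. This extends to sums of norms some of the anti-concentration and comparison ideas of \cite{GNSU}. Second, in the same weak norm the score can be coupled with a Gaussian matrix with error about $p/\sqrt n$. Third, the bootstrap covariance is controlled only in a weighted operator norm and along a two-parameter family of directions for each lag. No Frobenius bound for it is needed.

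Section \ref{sec2} introduces the autoregressive approximation and Section \ref{sec3} the bootstrap. The results are stated in Section \ref{sec4}. All proofs are in the appendices.

\section{Autoregressive approximation of functional time series}\label{sec2}

\textbf{Convention}: We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. For random arguments, $\|\xi\|_r=(\EE|\xi|^r)^{1/r}$ and $\|S\|_{\op,r}=(\EE\|S\|^r)^{1/r}$. The coordinate vectors of $\RR^p$ are $e_1,\dots,e_p$. Constants $C$ may change from line to line and do not depend on $n$, $p$, $b$, the block size or the weights.
\medskip

Let $\{Y_i\}_{i\in\mathbb Z}$ be a centered stationary sequence in $\mathcal L^2([0,1])$, observed for $1\le i\le n$. For an orthonormal basis $\{\alpha_l\}$ write
\[
Y_i=\sum_{l\ge1}f_lx_{i,l}\alpha_l,\qquad \var(x_{i,l})=1 .
\]

\begin{assumption}\label{a0}
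We have $\alpha_1\equiv1$. For all $l$, the function $\alpha_l$ has Lipschitz constant at most $Cl^C$, and $f_l\ge C^{-1}l^{-C}$ and $f_l\sup_u|\alpha_l(u)|\le Cl^{-2}$.
\end{assumption}

This holds for the cosine and Legendre bases under Assumptions 2.1 and 4.6 of \cite{CDZ} with smoothness $d\ge2$, which is the range of their approximation theorem.

Put $k=bp$, $x_i=(x_{i,1},\dots,x_{i,p})^\top$ and $X_i=(x_{i-1}^\top,\dots,x_{i-b}^\top)^\top\in\RR^k$. The best linear predictor of order $b$, its error and the score are given by
\[
\Sigma=\EE X_iX_i^\top,\qquad \Phi=\Sigma^{-1}\EE X_ix_i^\top,\qquad \epsilon_i=x_i-\Phi^\top X_i,\qquad z_i=X_i\epsilon_i^\top .
\]
Let $\HH=\RR^{k\times p}$ with the Frobenius inner product. Each $M\in\HH$ consists of $p\times p$ blocks $M_1,\dots,M_b$. Define
\[
a(u)=(f_l\alpha_l(u))_{l\le p},\qquad \beta(v)=(\alpha_l(v)/f_l)_{l\le p},
\]
and let $c_j(u,v)\in\HH$ have $j$th block $\beta(v)a(u)^\top$ and zeros elsewhere. The autoregressive kernels are $\psi_j(u,v)=\langle c_j(u,v),\Phi\rangle$, and $\psi=(\psi_1,\dots,\psi_b)$. No autoregressive model is assumed.

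\section{Estimation and bootstrap}\label{sec3}

\subsection{Estimation of the coefficient kernels}

Let
\[
\widehat\Sigma=\frac1n\sum_{i=b+1}^nX_iX_i^\top,\qquad Z_n=\frac1{\sqrt n}\sum_{i=b+1}^nz_i .
\]
If $\widehat\Sigma$ is invertible, the least squares estimator satisfies $\sqrt n(\widehat\Phi-\Phi)=\widehat\Sigma^{-1}Z_n$. Otherwise we use the Moore--Penrose inverse. Put $\widehat\psi_j=\langle c_j,\widehat\Phi\rangle$.

Let $\mathcal M$ be the set of vectors $\mu=(\mu_1,\dots,\mu_b)$ of finite measures on $[0,1]^2$, not all zero, and set
\[
|g|_\mu=\sum_{j=1}^b\Big(\int g_j^2\,\dee\mu_j\Big)^{1/2}.
\]
The norms of \cite{CDZ} correspond to $\dee\mu_j=(bw_j)^{-2}\dee u\,\dee v$ with continuous weights $w_j$ bounded below by a fixed positive constant. We call this subclass $\mathcal W$. The class $\mathcal M$ also contains sums over subsets of the lags and point evaluations.

\subsection{Critical values via multiplier bootstrap}

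For a block size $m$ let $I_i=\{i,\dots,i+m-1\}$ and $n'=n-m-b+1$. With $\widehat z_i=X_i(x_i-\widehat\Phi^\top X_i)^\top$ and independent standard normal multipliers $N_i$, define
\[
\widehat Z^*=\frac1{\sqrt{mn'}}\sum_{i=b+1}^{n-m+1}N_i\sum_{i'\in I_i}\widehat z_{i'},\qquad
\widehat B_{n,j}(u,v)=\langle c_j(u,v),\widehat\Sigma^{-1}\widehat Z^*\rangle .
\]
Least squares is equivariant under rescaling of coordinates. Hence, if $\widehat\Sigma$ is invertible, $\widehat\psi$ and $\widehat B_n$ do not change when the $f_l$ are replaced throughout by positive estimates. Thus $\widehat B_n$ is the feasible bootstrap process of \cite{CDZ}. Writing $\PP^*$ and $\EE^*$ for conditioning on the data, we compare
\[
H_{n,\mu}(x)=\PP\big(\sqrt n\,|\widehat\psi-\psi|_\mu\le x\big)\qquad\text{and}\qquad H^*_{n,\mu}(x)=\PP^*\big(|\widehat B_n|_\mu\le x\big).
\]
The critical value $\widehat q_{1-\alpha}(\mu)$ is the $(1-\alpha)$-quantile of $H^*_{n,\mu}$.

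\section{Main results}\label{sec4}

\subsection{Multiplier bootstrap}

Let $\{\eta_t\}$ be i.i.d.\ and $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$. For a function $S$ of the $\eta$'s, let $\nabla_tS$ be the change in $S$ when $\eta_t$ is replaced by an independent copy $\eta_t'$, as in \cite{Wu}. Fix $q\ge8$ and $\tau\ge5$.

\begin{assumption}\label{a1}
We have $x_{i,l}=G_l(\mathcal F_i)$ with $\|x_{i,l}\|_q\le C$ and $\|\nabla_{i-h}x_{i,l}\|_q\le C(h+1)^{-\tau}$ for all $l$ and $h\ge0$.
\end{assumption}

\begin{assumption}\label{a2}
We have $\|\EE x_0x_h^\top\|\le C(|h|+1)^{-\tau}$. For every $\nu$, the eigenvalues of the covariance matrix of $(x_1^\top,\dots,x_\nu^\top)^\top$ are at least $1/C$.
\end{assumption}

\begin{assumption}\label{a3}
We have $\max_{l\le p}\|\epsilon_{i,l}\|_q\le C$, and the eigenvalues of $\Xi_n=\cov(Z_n)$ are at least $1/C$.
\end{assumption}

\cite{CDZ} impose these conditions with $q>9$ and $\tau>5$. The moment bound on the errors appears in their Lemma E.2, which the proof of their theorem uses. We state Assumption \ref{a3} for the errors of the order-$b$ predictor, and we do not need their bound on the $q$th moments of the scores. All conditions on moments of order above two are coordinatewise.

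\begin{theorem}\label{main}
Let Assumptions \ref{a0} and \ref{a1}--\ref{a3} hold, and let $1\le m\le C\sqrt{n/p}$. Put
\[
\gamma=\max\Big\{\frac1{q-2},\frac1{2\tau-3}\Big\},\qquad
\rho_n=b^{3/2}p\,n^{-1/2+2/q}+\frac{\sqrt{bp}}m+b\sqrt{\frac{pm}n}.
\]
There is $C_0=C_0(q,\tau)$ such that, with $\Delta_n=(\log n)^{C_0}p^{9\gamma}\rho_n$,
\begin{align}
\sup_{\mu\in\mathcal M,\,x\in\RR}\big|H^*_{n,\mu}(x)^2-H_{n,\mu}(x)^2\big|&=O_\PP(\Delta_n),\label{sq}\\
\sup_{\mu\in\mathcal M,\,x\in\RR}\big|H^*_{n,\mu}(x)-H_{n,\mu}(x)\big|&=O_\PP\big(\min\{\Delta_n^{1/2},\,p\Delta_n\}\big).\label{kol}
\end{align}
If $\psi$ is replaced by the first $b$ kernels of the best linear predictor of any order $b'\in[b,\infty]$, both bounds hold after adding $\sqrt n\,b^{3/2-\tau}$ to $\rho_n$.
\end{theorem}

By \eqref{sq}, the error is $O_\PP(\Delta_n)$ wherever $H_{n,\mu}(x)$ exceeds a fixed positive level. This includes the quantiles used for testing. The added bias term is $O(n^{-1/2})$ for the choice $b\asymp n^{1/(\tau-3)}$ made in the proof of \cite{CDZ}. For the block size
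\begin{equation}\label{m}
m\asymp\min\{n^{1/3},(n/p)^{1/2}\}
\end{equation}
we have $\rho_n\le C(b^{3/2}pn^{-1/2+2/q}+b\sqrt p\,n^{-1/3})$, and the next result follows at once.

\begin{corollary}\label{cor}
Let the assumptions of Theorem \ref{main} and \eqref{m} hold.

(a) If $b=O(\log n)$ and $p\le n^c$ with
\[
c<c^*(q,\tau):=\min\Big\{\frac{1-4/q}{2+18\gamma},\ \frac2{3+54\gamma}\Big\},
\]
then the left side of \eqref{kol} tends to zero in probability. Moreover, $c^*(q,\tau)\to1/2$ as $q,\tau\to\infty$.

(b) If $b$ and $p$ are bounded and $q\ge12$, then the left side of \eqref{kol} is $O_\PP(n^{-1/3}(\log n)^{C_0})$.
\end{corollary}

To compare with \eqref{old}, let $q>9$ and $\tau>5$, so that $\gamma<1/7$. Then $c^*>35/288>2/17$. If \eqref{old} is at most one, then \eqref{m} means $m\asymp n^{1/3}$. Since $\min\{\sqrt{x+y},p(x+y)\}\le2(\sqrt x+py)$, the rate in \eqref{kol} is, up to logarithms, at most
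\[
b^{3/4}p^{8/7}n^{-1/4+1/q}+bp^{39/14}n^{-1/3}.
\]
This is bounded by \eqref{old} term by term. With the block size $m\asymp(n/p)^{1/3}$ of \cite{CDZ} and $b=O(\log n)$, Theorem \ref{main} covers every exponent $c<2/5$ for large $q$ and $\tau$.

\subsection{Optimality of the exponent}

\begin{theorem}\label{lower}
For each $d\ge1$ there is a $1$-dependent process in the cosine basis, with $f_l\asymp l^{-d-1}$, which satisfies Assumptions \ref{a0} and \ref{a1}--\ref{a3} for all $q$, $\tau$ and $b\le n/2$ and has the following property. Suppose that $b=O(\log n)$, that $p+1$ is a power of two, and that $c\sqrt n\le p\le n^{3/5}$ for some $c>0$. Then there is $c'>0$ such that, for all large $n$, every block size and every realization of the data,
\[
\sup_{\mu\in\mathcal W,\,x\in\RR}\big|H^*_{n,\mu}(x)-H_{n,\mu}(x)\big|\ge c' .
\]
\end{theorem}

The obstruction is the second-order bias of least squares known from \cite{Mammen} and \cite{CKR}. Our example makes it persist, for one fixed process, in a direction that the weights can isolate. Theorem \ref{lower} concerns uniformity over $\mathcal W$ and does not exclude a larger range for particular weights. We do not claim that the powers of $b$, or the value of $c^*$ for finite $q$ and $\tau$, are optimal.

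\subsection{Validity of the critical values}

Uniformity over deterministic weights does not by itself cover estimated weights, so we treat these separately. Let $\widehat\sigma_j(u,v)$ be the conditional standard deviation of $\widehat B_{n,j}(u,v)$. Apart from Monte Carlo error, the adaptive weights of \cite{CDZ} are $\widehat w_j=(\widehat\sigma_j/\iint\widehat\sigma_j)^{1/3}$.

\begin{proposition}\label{level}
Under the assumptions of Theorem \ref{main}, for fixed $\alpha\in(0,1)$,
\[
\PP\big(\sqrt n\,|\widehat\psi-\psi|_\mu>\widehat q_{1-\alpha}(\mu)\big)\to\alpha
\]
in each of the following cases.

(a) $\mu=\mu^{(n)}\in\mathcal M$ is deterministic and $\Delta_n\to0$.

(b) $\dee\mu_j=\widehat w_j^{-2}\dee u\,\dee v$ for $j$ in a deterministic nonempty set of lags, $\mu_j=0$ otherwise, and $\sqrt{bp}\,\Delta_n\to0$.
\end{proposition}

In particular, in these cases the bootstrap test of $\psi_{j_0+1}=\dots=\psi_b=0$ has asymptotic level $\alpha$. Under \eqref{m} and $b=O(\log n)$, part (b) allows every exponent $c<1/3$ for large $q$ and $\tau$.

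\appendix

\section{Technical proofs of main results}

We write $A\lesssim B$ if $A\le C(\log n)^{C'}B$ with $C'=C'(q,\tau)$, and $A\lp B$ if $A=O_\PP((\log n)^{C'}B)$. Throughout, $n$ is large, $b,p\le n$ and $\lambda=p^\gamma$. For an interval $I$ of $\nu$ integers, let $Z(I)=\nu^{-1/2}\sum_{i\in I}z_i$.

Let $J:\HH\to\HH$ multiply the $l$th column by $l^{-2/3}$. It commutes with left multiplication by matrices. By the Cauchy--Schwarz inequality and Assumption \ref{a0},
\begin{equation}\label{J}
\sum_l|(JM)e_l|\le C|M|,\qquad f_1|\beta(v)|\le|c_j(u,v)|\le|J^{-2}c_j(u,v)|\le C|\beta(v)| .
\end{equation}
The first inequality turns bounds for $v^\top Ze_l$, uniform over $l$ and unit vectors $v$, into bounds for $\langle M,JZ\rangle$ with $|M|=1$.

Let $V=\cov(\Sigma^{-1}Z_n)$, $K=JVJ$ and $G\sim\mathcal N(0,V)$. Assumption \ref{a2} gives $C^{-1}I\preceq\Sigma\preceq CI$. By Assumption \ref{a3} and Lemma \ref{dep}(b), there are a constant $\kappa>0$ and $1\le\Lambda\lesssim\lambda^3$ with
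\begin{equation}\label{V}
V\succeq\kappa I,\qquad \var(v^\top Ge_l)\le\Lambda|v|^2,\qquad \kappa J^2\preceq K\preceq C\Lambda I .
\end{equation}
For $\mu\in\mathcal M$ put $F_j(M)=(\int\langle c_j,M\rangle^2\dee\mu_j)^{1/2}$, $F=\sum_jF_j$ and $H(x)=\PP(F(G)\le x)$.
\medskip

\noindent\textbf{Proof of Theorem \ref{main}}.
We may assume $\lambda^9\rho_n\le1$. Then $k\le m^2$, $b\le\sqrt{n/p}$ and $n'\ge n/2$. We compare both $H_{n,\mu}$ and $H^*_{n,\mu}$ with $H$ by Lemma \ref{comp}. None of the quantities estimated below depends on $\mu$.

\emph{Step 1: the estimator.} Lemma \ref{dep}(c) and (f) give
\begin{equation}\label{gram}
\|JZ_n\|_{q/2}\lesssim\lambda\sqrt k,\qquad \|\widehat\Sigma-\Sigma\|_{\op,q/2}\lesssim\lambda^{3/2}b\sqrt{p/n}.
\end{equation}
So the event $\mathcal A=\{\|\widehat\Sigma-\Sigma\|\le\frac12\|\Sigma^{-1}\|^{-1}\}$ satisfies $\PP(\mathcal A^c)\lesssim\lambda^{3/2}\rho_nn^{-2/q}$, and $\PP(\mathcal A^c)\to0$. Apply Lemma \ref{couple} to $J\Sigma^{-1}Z_n$, using Lemma \ref{dep}(e). Since $\kappa J^2\preceq K$, we can realize $G$ so that
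\[
\|J^2(\Sigma^{-1}Z_n-G)\|_{q/4}\lesssim\lambda^3b^{3/2}p/\sqrt n .
\]
By \eqref{gram} and H\"older's inequality, $1_{\mathcal A}J^2(\widehat\Sigma^{-1}-\Sigma^{-1})Z_n$ obeys the same bound. Markov's inequality, at $n^{2/q}$ times this bound, yields
\begin{equation}\label{s1}
\sqrt n(\widehat\Phi-\Phi)=G+R,\qquad |J^2R|\lesssim\lambda^3\rho_n,
\end{equation}
outside an event of probability at most $n^{-1/2}+\PP(\mathcal A^c)$.

\emph{Step 2: the bootstrap covariance.} Let $Z^*=n'^{-1/2}\sum_iN_iZ(I_i)$ and $\widetilde G=\Sigma^{-1}Z^*$. The conditional covariance $\widetilde V$ of $\widetilde G$ satisfies
\[
\widetilde K:=J\widetilde VJ=\frac1{n'}\sum_iU_i\otimes U_i,\qquad U_i=J\Sigma^{-1}Z(I_i).
\]
In $\EE\widetilde K$ and $K$, the lag-$h$ autocovariance of $J\Sigma^{-1}z_i$ has the weights $(1-|h|/m)_+$ and $(1-(b+|h|)/n)_+$. These differ by at most $C(1+|h|)/m$. Lemma \ref{dep}(b) and \eqref{J} therefore give
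\begin{equation}\label{bias}
\|\EE\widetilde K-K\|\lesssim\lambda^4/m .
\end{equation}

Let $\bar U_i=\EE(U_i\mid\eta_{i-b-m},\dots,\eta_{i+m-1})$, and define $\bar K$ from the $\bar U_i$ in the same way. By \eqref{deps}, each entry of $\nabla_{i-b-h}Z(I_i)$ has $L_2$-norm $\lesssim\sqrt{p/m}\,h^{2-\tau}$ for $h>m$. Lemma \ref{burk} gives
\begin{equation}\label{bar}
\|U_i-\bar U_i\|_2\lesssim\sqrt{kp}\,m^{2-\tau}\le1/m .
\end{equation}
The $\bar U_i$ are independent along progressions of step $m_0=2m+b\le C\sqrt{n/p}$. By Lemma \ref{dep}(b), (c) and Jensen's inequality, for $|M|=1$,
\[
\|\bar U_i\|_{q/2}\lesssim\lambda\sqrt k,\qquad \|\langle M,\bar U_i\rangle\|_2\lesssim\lambda^{3/2},\qquad \|\langle M,\bar U_i\rangle\|_{q/2}\lesssim\lambda\sqrt p .
\]
Interpolation gives $\|\langle M,\bar U_i\rangle\|_{2q/(q-4)}\lesssim\lambda^{3/2}p^{2/(q-4)}\le\lambda^{9/2}$, because $q\ge8$. By H\"older's inequality, $\|\EE(\bar U_i\otimes\bar U_i)^2\|\lesssim\lambda^{11}k$. Lemma \ref{matrix} with $r=q/4$ now yields
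\begin{equation}\label{opn}
\|\bar K-\EE\bar K\|\lp\lambda^{11/2}\sqrt{km_0/n}+u_n,\qquad
u_n:=\lambda^2k(m_0/n)^{1-4/q}\le C\lambda^4b\sqrt p\,n^{-1/2+2/q}.
\end{equation}

A better bound holds on the set $\mathcal Y$ of all $y=J^{-1}c_j(u,v)/|c_j(u,v)|$. For such $y$,
\[
\langle y,U_i\rangle=|c_j(u,v)|^{-1}\sum_{j',l}a_l(u)\,\big((\Sigma^{-1})_{j'j}\beta(v)\big)^\top Z(I_i)_{j'}\,e_l .
\]
The sums $\sum_l|a_l(u)|$ and $\sum_{j'}\|(\Sigma^{-1})_{j'j}\|$ are bounded, the latter by Lemma \ref{dep}(a). Hence Lemma \ref{dep}(d) gives $\|\langle y,\bar U_i\rangle\|_4^2\lesssim\lambda^3+\lambda^6\sqrt{p/m}$. By \eqref{J} and Assumption \ref{a0}, $\mathcal Y$ is bounded and contains an $n^{-1}$-net with at most $n^C$ points. Apply Lemma \ref{matrix} to the diagonal matrices with entries $\langle y,\bar U_i\rangle^2$, where $y$ runs through the net. The discretization error is at most $C\|\bar K-\EE\bar K\|/n\lp1/n$, so
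\begin{equation}\label{net}
\sup_{y\in\mathcal Y}|\langle y,(\bar K-\EE\bar K)y\rangle|\lp\sqrt{m_0/n}\,\big(\lambda^3+\lambda^6\sqrt{p/m}\big)+u_n .
\end{equation}

Finally, $\|\widetilde K-\bar K\|\le2\|\bar K\|^{1/2}\omega+\omega^2$ with $\omega^2=n'^{-1}\sum_i|U_i-\bar U_i|^2$. We have $\|\bar K\|\lp\lambda^3$ by \eqref{opn}, so \eqref{bar} gives $\|\widetilde K-\bar K\|\lp\lambda^{3/2}/m$. In the same way, $\|\EE\widetilde K-\EE\bar K\|\lesssim\lambda^{3/2}/m$. Combining these bounds with \eqref{bias}, \eqref{opn} and \eqref{net}, we obtain
\begin{equation}\label{s2}
\sqrt b\,\|\widetilde K-K\|+\sqrt k\sup_{y\in\mathcal Y}|\langle y,(\widetilde K-K)y\rangle|\lp\lambda^6\rho_n .
\end{equation}

\emph{Step 3: the residuals.} Let $S_i=\sum_{i'\in I_i}X_{i'}X_{i'}^\top$. On $\mathcal A$ we have $\widehat\Sigma^{-1}\widehat Z^*=\widetilde G+R^*$ with
\[
R^*=(\widehat\Sigma^{-1}-\Sigma^{-1})Z^*-\widehat\Sigma^{-1}\frac1{\sqrt{mn'}}\sum_iN_iS_i(\widehat\Phi-\Phi).
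\]
Since $S_i\succeq0$, we have $\sum_iS_i^2\preceq(\max_i\|S_i\|)\,mn\,\widehat\Sigma$. Lemma \ref{dep}(f) and a union bound give
\[
\max_i\|S_i\|\lp m+n^{2/q}\big(\lambda^{3/2}\sqrt{bkm}+\lambda bkn^{2/q}\big)\le C(m+\lambda^3bkn^{4/q}).
\]
Also $\EE^*|JZ^*|^2\lp\lambda^2k$ and $|J(\widehat\Phi-\Phi)|^2\lp\lambda^2k/n$. With \eqref{gram} this gives
\begin{equation}\label{s3}
\EE^*|J^2R^*|^2\lp\lambda^5b^2pk/n+(m+\lambda^3bkn^{4/q})\lambda^2k/n\le C\lambda^5\rho_n^2 .
\end{equation}
Given the data, $R^*$ is centered Gaussian. By \eqref{hw}, $|J^2R^*|^2\lesssim\EE^*|J^2R^*|^2$ with conditional probability at least $1-n^{-3}$.

\emph{Step 4: conclusion.} Apply Lemma \ref{comp} to $G+R$, using \eqref{s1}. Apply it conditionally on the data to $\widetilde G+R^*$, using \eqref{s2} and \eqref{s3}. As $\Lambda\lesssim\lambda^3$, its parameter $\delta$ is $\lp\lambda^9\rho_n$ in both cases. This proves \eqref{sq} and the bound $p\Delta_n$ in \eqref{kol}. The other bound follows from $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$.

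For the last assertion, let $\Phi'$ be the coefficient matrix of order $b'$ and $\Phi'_{\le b}$ its first $b$ blocks. The normal equations and Lemma \ref{dep}(a) give
\[
\|\Phi-\Phi'_{\le b}\|\le C\Big(\sum_{j>b}\|\Phi_j'\|^2\Big)^{1/2}\lesssim b^{3/2-\tau}.
\]
Since $|J^2M|\le C\|M\|$, it suffices to add $\sqrt n(\Phi-\Phi'_{\le b})$ to $R$. \eop

\noindent\textbf{Proof of Theorem \ref{lower}}.
\emph{Step 1: the process.} Let $\alpha_l(u)=\sqrt2\cos((l-1)\pi u)$ for $l\ge2$. Let $\eta_i$ consist of random signs $\xi_i$ and $\sigma_{i,r}$, $r\ge1$, and standard normal variables $g_{i,l}$, all independent. Let $\bar g_{i,r}$ be the mean of the $g_{i,l}$ over $2^r\le l<2^{r+1}$. Put $f_1=1$ and $x_{i,1}=\xi_{i-1}$. For $2^r\le l<2^{r+1}$ put
\[
f_l=2^{-r(d+1)},\qquad x_{i,l}=2^{-r/2}\sigma_{i,r}+(1+\sigma_{i,r}\xi_i/2)^{1/2}(g_{i,l}-\bar g_{i,r}).
\]
The $x_{i,l}$ are centered and orthonormal, with uniformly bounded moments of each order. Each depends on a single innovation. Thus $\Sigma=I$, $\Phi=0$ and $\epsilon_i=x_i$.

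The products $x_{i-j,l'}x_{i,l}$ with $j\ge1$ are also orthonormal. Indeed, their two factors depend on different innovations, except for the products $x_{i-1,l'}\xi_{i-1}$ with $l'\ge2$. The latter are centered, are orthonormal because $\xi_{i-1}^2=1$, and are orthogonal to all the others. Hence $\Xi_n=(1-b/n)I$, and all assumptions hold.

\emph{Step 2: expansion at one point.} Write $p=2^{r_0+1}-1$. Let $\theta\in\RR^k$ have first block $\beta(0)/|\beta(0)|$ and zeros elsewhere. Then
\[
\theta^\top X_i=\omega_0\xi_{i-2}+\sum_{r=1}^{r_0}\omega_r\sigma_{i-1,r},
\]
where the $\omega_r>0$ grow geometrically, $\sum_r\omega_r^2=1$ and $\omega_{r_0}\ge1/2$. In particular $\theta^\top X_i$ is bounded. Put
\[
y_i=\frac{a(0)^\top x_i}{|a(0)|},\qquad A_i=X_iX_i^\top\theta-\theta,\qquad B_i=X_iy_i,\qquad S=n^{-1/2}\sum_{i=b+1}^nB_i .
\]
The $B_i$ are uncorrelated with covariance $I$, and $\|A_i\|_4+\|B_i\|_4\le C\sqrt k$. Since $q$ and $\tau$ are arbitrary, Lemma \ref{dep}(f) gives $\|\widehat\Sigma-I\|^2|S|=O_\PP(n^{\varepsilon}p^{3/2}/n)$ for every $\varepsilon>0$. Therefore
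\[
T:=\frac{\sqrt n\,\widehat\psi_1(0,0)}{|c_1(0,0)|}=\theta^\top\widehat\Sigma^{-1}S=\theta^\top S-D+o_\PP(1),\qquad D=n^{-3/2}\sum_{i,i'}A_i^\top B_{i'} .
\]
By the central limit theorem for $2$-dependent sequences, $\theta^\top S$ is asymptotically standard normal.

The pairs $(A_i,B_i)$ are centered and $(b+1)$-dependent. The terms of $D$ with $|i-i'|\le b+1$ thus contribute a standard deviation $\lesssim p/n$. Group the other terms by the larger index, and split this index into residue classes modulo $b+2$. In each class we obtain martingale differences with second moments $\lesssim np$, because $\cov(B_i)=I$ and $\EE|A_i|^2\le Ck$. Hence $\var(D)\lesssim p/n$, and $\var(D)\to0$.

Next, $\EE A_i^\top B_{i'}=\EE[(\theta^\top X_i)y_{i'}X_i^\top X_{i'}]$. For $i\ne i'$ this is $O(\sqrt k)$, as $\|X_i^\top X_{i'}\|_2=\sqrt k$, and it vanishes for $|i-i'|>b+1$. For $i=i'$, only the component $\xi_{i-1}$ of $y_i$ and the part $|x_{i-1}|^2$ of $|X_i|^2$ contribute. This gives
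\[
\EE A_i^\top B_i=\frac1{2|a(0)|}\sum_{r=1}^{r_0}\omega_r(2^r-1)\asymp p .
\]
So $\kappa_n=\EE D\asymp p/\sqrt n$ is bounded away from zero, and $T+\kappa_n$ converges in law to a standard normal variable $N$.

\emph{Step 3: the bootstrap cannot match this law.} For every $m$ and all data, the conditional law of $|\widehat B_{n,1}(0,0)|/|c_1(0,0)|$ is that of $\varsigma|N|$ for some $\varsigma\ge0$. Suppose that the Kolmogorov distance between $|N-\kappa_n|$ and some $\varsigma_n|N|$ tends to zero along a subsequence. If $\kappa_n\to\infty$, then $\varsigma_n|N|/\kappa_n\to1$ in probability, which is impossible. Otherwise, a further subsequence shows that $|N-\kappa_0|$ and $\varsigma|N|$ have the same law for some $\kappa_0>0$ and finite $\varsigma$. Their second and fourth moments give $3(1+\kappa_0^2)^2=3+6\kappa_0^2+\kappa_0^4$, a contradiction.

This proves the lower bound for $\mu^0=(\delta_{(0,0)},0,\dots,0)$. For fixed $n$, $\mu^0$ is a weak limit of positive multiples of elements of $\mathcal W$, and the kernels are continuous. The Kolmogorov distance is scale invariant and lower semicontinuous under weak convergence, so the bound extends to the supremum over $\mathcal W$. \eop

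\noindent\textbf{Proof of Proposition \ref{level}}.
In case (a), the proof of Theorem \ref{main} shows that $H_{n,\mu}-H$ and $H^*_{n,\mu}-H$ tend to zero uniformly, the latter in probability. As $H$ is continuous, the claim follows.

For (b), let $\sigma_j^2=\langle c_j,Vc_j\rangle\ge\kappa|c_j|^2$, and define $F$ and $H$ with the deterministic weights built from $\sigma_j$. By \eqref{J}, \eqref{s2} and \eqref{s3},
\[
\sup_{j,u,v}|\widehat\sigma_j/\sigma_j-1|\lp\lambda^6\rho_n .
\]
If $C_0$ is large enough, then with probability tending to one the estimated seminorm lies between $(1\pm\varepsilon_n)F$, for a deterministic $\varepsilon_n\lesssim\lambda^6\rho_n$ tending to zero. By \eqref{hw}, \eqref{geom} and \eqref{size}, $F(G)\lesssim\sqrt{\Lambda k}\,s$ with probability tending to one. Lemma \ref{anti} then shows that multiplying the argument of $H$ by $(1\pm\varepsilon_n)^{-1}$ changes $H^2$ by at most $o(1)$ plus a term $\lesssim\Lambda\sqrt k\,\varepsilon_n$. This tends to zero because $\sqrt k\Delta_n\to0$, and we conclude as in (a). \eop

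\section{Additional technical results}

\subsection{Gaussian anti-concentration and comparison}

Here $N$ denotes a standard normal vector. By the Hanson--Wright inequality there is $L=C\log n$ such that, for every symmetric $A$,
\begin{equation}\label{hw}
\PP\big(|\langle N,AN\rangle-\tr A|>L|A|\big)\le n^{-3}.
\end{equation}
In particular, a centered Gaussian vector $\xi$ satisfies $|\xi|^2\le(L+1)\EE|\xi|^2$ with probability at least $1-n^{-3}$.

Fix $\mu\in\mathcal M$ and omit the lags with $\mu_j=0$. Define
\[
Q_j=\int c_j\otimes c_j\,\dee\mu_j,\quad \bar Q_j=J^{-2}Q_jJ^{-2},\quad t_j=\tr Q_j,\quad \phi_j=|Q_j|,\quad s_j=\frac{\phi_j}{\sqrt{t_j}},\quad s^2=\sum_js_j^2 .
\]
Then $F_j(M)^2=\langle M,Q_jM\rangle$ depends only on $M_j$. The reduction in dimension comes from the inequalities
\begin{equation}\label{geom}
\tr\bar Q_j\le Ct_j,\qquad |\bar Q_j|\le C\phi_j,\qquad \sum_j\sqrt{t_j}\le C\sqrt k\,s .
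\end{equation}
To see them, let $Q^0_j=\int\beta\beta^\top\dee\mu_j$, a $p\times p$ matrix. Since $\alpha_1\equiv1$, the compression of $Q_j$ to the first column is $f_1^2Q_j^0$. Hence $\tr Q_j^0\le Ct_j$ and $|Q_j^0|\le C\phi_j$. Since $\sum_ll^{8/3}a_l(u)^2\le C$,
\[
|\langle J^{-2}c_j(u,v),J^{-2}c_j(u',v')\rangle|\le C|\langle\beta(v),\beta(v')\rangle| .
\]
Integrating gives $\tr\bar Q_j\le C\tr Q_j^0$ and $|\bar Q_j|\le C|Q_j^0|$. Finally, $t_j\le C\tr Q^0_j\le C\sqrt p\,\phi_j$, so $\sqrt{t_j}\le C\sqrt p\,s_j$. This proves \eqref{geom}. With \eqref{V} we also have
\begin{equation}\label{size}
\EE F_j(G)^2\le C\Lambda t_j,\qquad \EE|G_j|^2\le\Lambda p^2 .
\end{equation}

\begin{lemma}\label{anti}
Under Assumption \ref{a0} and \eqref{V}, for all $x$ and $\delta>0$,
\[
H(x+\delta s)-H(x)\lesssim p\sqrt\Lambda\,\delta+n^{-1},\qquad H(x+\delta s)^2-H(x)^2\lesssim\sqrt\Lambda\,\delta+n^{-1}.
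\]
\end{lemma}

\noindent\textit{Proof}: Let $\mathcal Q(\xi,h)=\sup_x\PP(x\le\xi\le x+h)$. Write $G=\sqrt\kappa(N+y)$ with $y$ centered Gaussian and independent of $N$. By \eqref{size}, outside probability $2n^{-2}$ we have $F_j(y)^2\lesssim\Lambda t_j$ and $|y_j|\lesssim p\sqrt\Lambda$ for all $j$. Condition on such a $y$. The variables $\xi_j=F_j(N+y)$ are then independent.

If $\ell_i$ are the eigenvalues of $Q_j$, then
\[
|\EE e^{\mathrm i\theta\xi_j^2}|\le\prod_i(1+4\theta^2\ell_i^2)^{-1/4}\le(1+4\theta^2\phi_j^2)^{-1/4}.
\]
Lemma \ref{conc}(a) gives $\mathcal Q(\xi_j^2,h)\le C\sqrt{h/\phi_j}$. Since $\xi_j\lesssim\sqrt{\Lambda t_j}$ outside probability $n^{-3}$,
\begin{equation}\label{q1}
\mathcal Q(\xi_j,\delta s_j)\lesssim(\sqrt\Lambda\,\delta)^{1/2}+n^{-3}.
\end{equation}

Next let $P(x)=\PP(\xi_j\le x)=\int_{\{F_j\le1\}}x^{p^2}\varphi(xz-y_j)\,\dee z$, where $\varphi$ is the standard normal density on $\RR^{p\times p}$. Differentiation gives
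\[
xP'(x)=\EE[\chi;\,\xi_j\le x],\qquad \chi=p^2-\langle N_j,N_j+y_j\rangle .
\]
For $\theta\ge0$ we have $\EE e^{\theta\chi}\le\exp\{\theta^2(p^2+|y_j|^2)\}$. Jensen's inequality therefore yields
\[
xP'(x)\le2(p+|y_j|)P(x)\sqrt{\log(1/P(x))}.
\]
Looking at the top eigenvector of $Q_j$, we get $P(x)\le x/\|Q_j\|^{1/2}\le x/s_j$. Thus $P'\lesssim p\sqrt\Lambda/s_j$ wherever $P\ge n^{-2}$, and
\begin{equation}\label{q2}
\mathcal Q(\xi_j,\delta s_j)\lesssim p\sqrt\Lambda\,\delta+n^{-2}.
\end{equation}

Apply Lemma \ref{conc}(b) and average over $y$. From \eqref{q2} we obtain the first assertion. From \eqref{q1} we obtain $\mathcal Q(F(G),\delta s)\le\sqrt{A\delta}+1/n$ with $A\lesssim\sqrt\Lambda$. Suppose that $h=H(x)\ge4/n$, and take $\delta_0=h^2/(16A)$. Then $H(x-\delta_0s)\ge h/2$. The function $H$ is log-concave, because Gaussian measures are log-concave and $F$ is convex. Hence $(\log H)'(x)\le1/(\delta_0s)$, that is, $(H^2)'(x)\le32A/s$. Integration gives the second assertion. \eop

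\begin{lemma}\label{comp}
Let Assumption \ref{a0} and \eqref{V} hold. Let $\widetilde G\sim\mathcal N(0,\widetilde V)$, and let $R$ be any random element of $\HH$, possibly dependent on $\widetilde G$, with $\PP(|J^2R|>\rho)\le\pi_0$. Put
\[
\varepsilon_1=\|J(\widetilde V-V)J\|,\qquad \varepsilon_2=\sup_{j,u,v}\frac{|\langle c_j,(\widetilde V-V)c_j\rangle|}{|c_j|^2},\qquad
\delta=\Lambda\big(\rho+\sqrt b\,\varepsilon_1+\sqrt k\,\varepsilon_2+n^{-1}\big)+\pi_0 .
\]
Then $\widetilde H(x)=\PP(F(\widetilde G+R)\le x)$ satisfies $|\widetilde H^2-H^2|\lesssim\delta$ and $|\widetilde H-H|\lesssim p\delta$, uniformly in $x$ and $\mu$.
\end{lemma}

\noindent\textit{Proof}: We may assume $\rho,\varepsilon_1\le1$. Put $\widetilde K=J\widetilde VJ$, $T=JK^{1/2}$ and $\widetilde T=J\widetilde K^{1/2}$. Both $T$ and $\widetilde T$ have norm at most $C\sqrt\Lambda$. On an extended probability space, let $J^2\widetilde G=\widetilde TN$ and $J^2G=TN$. The integral formula for the square root gives
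\[
\widetilde T-T=\frac1\pi\int_0^\infty\sqrt t\,J\big[(K+t)^{-1}-(\widetilde K+t)^{-1}\big]\dee t .
\]
The bracket equals $(K+t)^{-1}(\widetilde K-K)(\widetilde K+t)^{-1}$, and $\|J(K+t)^{-1}\|\le Ct^{-1/2}$ by \eqref{V}. The integrand thus has norm at most $C\min\{t^{-1/2},\varepsilon_1t^{-1},\varepsilon_1t^{-3/2}\}$. Consequently,
\[
\varepsilon:=\|\widetilde T-T\|\le C\varepsilon_1\log(e/\varepsilon_1)\lesssim\varepsilon_1+n^{-2}.
\]

Let $r_j$ be the norm of the $j$th block of $J^2R$. We work on the event $\sum_jr_j^2\le\rho^2$ and use \eqref{hw} at most three times for each $j$.

If $t_j\le2L\phi_j$, then $\sqrt{t_j}\le2Ls_j$, and by \eqref{geom},
\[
|F_j(\widetilde G+R)-F_j(G)|\le F_j(\widetilde G-G)+F_j(R)\lesssim s_j(\varepsilon+r_j).
\]
If $t_j>2L\phi_j$, then Anderson's inequality and \eqref{hw} give $F_j(G)^2\ge\kappa t_j/2$ outside probability $n^{-3}$. Moreover,
\[
F_j(\widetilde G+R)^2-F_j(G)^2=\langle N,(\widetilde T^\top\bar Q_j\widetilde T-T^\top\bar Q_jT)N\rangle+2\langle\bar Q_j\widetilde TN,J^2R\rangle+F_j(R)^2 .
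\]
The operator in the first term has trace $\tr Q_j(\widetilde V-V)$, of modulus at most $\varepsilon_2t_j$. Its Frobenius norm is at most $C\sqrt\Lambda\,\varepsilon\phi_j$. Also $|\bar Q_j\widetilde TN|\lesssim\sqrt\Lambda\,\phi_j$ and $F_j(R)^2\le C\phi_jr_j$. Dividing by $F_j(G)$, we find in both cases that
\[
|F_j(\widetilde G+R)-F_j(G)|\lesssim\varepsilon_2\sqrt{t_j}+\sqrt\Lambda\,s_j(\varepsilon+r_j).
\]
Sum over $j$, using \eqref{geom} and the Cauchy--Schwarz inequality. Outside probability $\pi_0+1/n$,
\[
|F(\widetilde G+R)-F(G)|\lesssim s\big\{\sqrt k\,\varepsilon_2+\sqrt\Lambda(\sqrt b\,\varepsilon+\rho)\big\}.
\]
Lemma \ref{anti} completes the proof. \eop

\subsection{Gaussian coupling}

The next lemma adapts the method of \cite{Bonis}, which bounds a score function along a Gaussian interpolation by means of exchangeable pairs. The pairs are formed by resampling one innovation, as in \cite{Chatterjee}. Related dimension-free couplings for independent summands are given by \cite{Ruan}.

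\begin{lemma}\label{couple}
Let $r\ge2$. Let $W\in L_{2r}$ be a centered function of $\{\eta_t\}$ with values in a Euclidean space and with covariance $K$. Put $d_t=\|\nabla_tW\|_{2r}$, $\omega_0=\sup_td_t$ and $\omega_h=\sup_t\|\nabla_{t+h}\nabla_tW\|_{2r}$ for $h\ne0$. Suppose that $\sum_td_t^2\le A^2$ and $\sum_h\omega_h\le B$. Then, with $C$ depending only on $r$:

(a) $\|W\|_4^2\le C(\tr K+AB)$.

(b) If $K$ is invertible, there is a coupling with $W'\sim\mathcal N(0,K)$ such that
\[
\|K^{1/2}(W-W')\|_r\le CAB\{1+\log_+(A/B)\}.
\]
\end{lemma}

\noindent\textit{Proof}: Let $P_t=\EE(W\mid\mathcal F_t)-\EE(W\mid\mathcal F_{t-1})$ and $D_t=\EE(\nabla_tW\mid\mathcal F_t,\eta'_t)$. Then $W=\sum_tP_t$, $\EE(D_t\mid\eta)=-P_t$ and
\begin{equation}\label{2K}
\sum_t\EE D_t(\nabla_tW)^\top=\sum_t\EE D_tD_t^\top=2K .
\end{equation}
We use twice Young's inequality $\sum_{t'}(\sum_td_t\omega_{t'-t})^2\le A^2B^2$.

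(a) Burkholder's inequality gives $\|W\|_4^2\le C\|\sum_t|P_t|^2\|_2$. The sum has mean $\tr K$, and $\|\nabla_{t'}|P_t|^2\|_2\le Cd_t\omega_{t'-t}$. Apply Lemma \ref{burk}.

(b) Let $N$ be an independent standard normal vector, and put $g(y)=\tanh(\langle N,y\rangle/2-|y|^2/4)$. For deterministic $y$ and $y'$,
\begin{equation}\label{g}
\|g(y)-\langle N,y\rangle/2\|_r\le C|y|^2,\qquad \|g(y)-g(y')\|_r\le C|y-y'| .
\end{equation}
The first bound follows from $|\tanh x-x|\le x^2$ and the Lipschitz property of $\tanh$. For the second, the gradient of $g$ is $(1-g^2)(N-y)/2$, and
\[
\EE(1-g(y)^2)^r\le2\EE e^{\langle N,y\rangle/2-|y|^2/4}=2e^{-|y|^2/8}.
\]
Thus all directional derivatives of $g$ are bounded in $L_r$.

Fix $h>0$. Let $W_h=W+\sqrt hN$ and $g_t=g(\nabla_tW/\sqrt h)$. Let $\varphi_1$ and $\varphi_2$ be the densities of $\mathcal N(W,hI)$ and $\mathcal N(W+\nabla_tW,hI)$. Then $1+g_t$ is the value of $2\varphi_2/(\varphi_1+\varphi_2)$ at $W_h$. For bounded $f$,
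\[
\EE[D_t(1+g_t)f(W_h)]=\EE\Big[D_t\int f\,\frac{2\varphi_1\varphi_2}{\varphi_1+\varphi_2}\Big]=0,
\]
because exchanging $\eta_t$ and $\eta_t'$ swaps the two densities and changes the sign of $D_t$. Hence
\[
\EE(W\mid W_h)=\EE(S\mid W_h),\qquad S=\sum_tD_tg_t .
\]
The series converges in $L_r$, since $\|D_tg_t\|_r\le Cd_t^2/\sqrt h$.

By \eqref{g}, resampling the pair $(\eta_{t'},\eta'_{t'})$ changes $D_tg_t$ by at most $Cd_t\omega_{t'-t}/\sqrt h$ in $L_r$. Lemma \ref{burk} gives
\begin{equation}\label{S1}
\|S-\EE(S\mid N)\|_r\le CAB/\sqrt h .
\end{equation}
Put $\varrho_t=g_t-\langle N,\nabla_tW\rangle/(2\sqrt h)$. By \eqref{2K}, $\EE(S\mid N)-KN/\sqrt h=\sum_t\EE(D_t\varrho_t\mid N)$. Test this vector against $K^{-1/2}e$ with $|e|=1$, and use the Cauchy--Schwarz inequality and \eqref{2K}. This gives
\[
|K^{-1/2}(\EE(S\mid N)-KN/\sqrt h)|^2\le2\sum_t\EE(\varrho_t^2\mid N).
\]
Since $\|\varrho_t\|_r\le Cd_t^2/h$ and $\sum_td_t^4\le A^2B^2$,
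\begin{equation}\label{S2}
\|K^{-1/2}(\EE(S\mid N)-KN/\sqrt h)\|_r\le CAB/h .
\end{equation}

Now let $\Gamma_h=K(K+h)^{-1/2}W_h$. In $L_r$ it tends to $K^{1/2}W$ as $h\to0$. As $h\to\infty$ it tends to $KN$, which has the law of $K^{1/2}W'$. Its derivative is
\[
\dot\Gamma_h=-\tfrac12K(K+h)^{-3/2}(W-KN/\sqrt h).
\]
Lemma \ref{burk} gives $\|W\|_r+(\tr K)^{1/2}\le CA$. In particular,
\[
\sqrt h\,\|K(K+h)^{-3/2}\|+\|K^{3/2}(K+h)^{-3/2}\|\le C\min\{1,A^2/h\}.
\]
It follows directly that $\|\dot\Gamma_h\|_r\le CA/\sqrt h$. From \eqref{S1} and \eqref{S2} it follows that
\[
\|\EE(\dot\Gamma_h\mid\Gamma_h)\|_r\le CABh^{-1}\min\{1,A^2/h\}.
\]
Integrate the first bound over $h\le B^2$ and the second over $h>B^2$, and apply Lemma \ref{flow}. \eop

\subsection{Moment bounds for the autoregression}

Let $\vartheta(h)=\min\{1,(\lambda/|h|)^3\}$ and $\vartheta_j(h)=\vartheta(h)+\vartheta(h-j)$. Then $\sum_h\sqrt{\vartheta_j(h)}\le C\lambda$ and $\sum_h|h|\vartheta(h)\le C\lambda^2$. The definition of $\gamma$ gives $\min\{1,\sqrt p\,|h|^{3/2-\tau}\}\le\vartheta(h)$.

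\begin{lemma}\label{dep}
Let Assumptions \ref{a1}--\ref{a3} hold. Let $v,v'\in\RR^k$ be unit vectors, and let $I$ be an interval of $\nu\le n$ integers.

(a) With $\chi(h)=\{\log(h+2)/(h+1)\}^{\tau-1}$, we have $\|(\Sigma^{-1})_{jj'}\|\le C\chi(|j-j'|)$ and $\|\Phi_j\|\le C\chi(j)$. This holds uniformly over all finite or infinite orders.

(b) $|\cov(v^\top z_0e_l,v'^\top z_he_{l'})|\lesssim\lambda^2\vartheta(h)$.

(c) $\|Z(I)e_l\|_{q/2}\lesssim\lambda\sqrt k$ and $\|v^\top Z(I)e_l\|_{q/2}\lesssim\lambda\sqrt p$.

(d) If $v$ is supported on one block, then $\|v^\top Z(I)e_l\|_4^2\lesssim\lambda^3+\lambda^6\sqrt{p/\nu}$.

(e) Lemma \ref{couple} applies to $J\Sigma^{-1}Z_n$ with $r=q/4$, $A\lesssim\lambda\sqrt k$ and $n^{-1/2}\le B\lesssim\lambda^2b\sqrt{p/n}$.

(f) $\|\sum_{i\in I}(X_iX_i^\top-\Sigma)\|_{\op,q/2}\lesssim\lambda^{3/2}\sqrt{bk\nu}+\lambda bk\nu^{2/q}$.
\end{lemma}

\noindent\textit{Proof}: (a) This is a standard banding argument; compare \cite{DMS} and Lemma E.1 of \cite{CDZ}. Delete the blocks of $\Sigma$ at distance more than $h$ from the diagonal. For large $h$ this changes $\Sigma$ and its inverse by at most $Ch^{1-\tau}$. By a Neumann series, the $(j,j')$ block of the inverse of the banded matrix has norm at most $Ce^{-|j-j'|/(Ch)}$. Take $h$ to be a small multiple of $|j-j'|/\log|j-j'|$. Convolution with the autocovariances gives the bound on $\Phi_j$.

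We record two consequences. The columns of $\Phi_j$ have $\ell_1$-norm at most $\sqrt p\,\|\Phi_j\|$, so
\begin{equation}\label{deps}
\|\nabla_{i-h}\epsilon_{i,l}\|_q\lesssim\min\{1,\sqrt p\,(h+1)^{1-\tau}\}\le\vartheta(h).
\end{equation}
Also $\|v^\top X_i\|_2\le C$, and \eqref{lin}, applied to each of the $p$ coordinates, gives $\|v^\top X_i\|_q\le C\sqrt p$. By interpolation,
\begin{equation}\label{int}
\|v^\top X_i\|_{2q/(q-2)}\le C\lambda,\qquad \|v^\top X_i\|_{4q/(q-4)}\le Cp^{1/4}\lambda^{3/2}.
\end{equation}

(b) The variable $\zeta_h=v^\top X_h\epsilon_{h,l}$ is centered, and $\|\zeta_h\|_2\le C\lambda$ by \eqref{int}. It suffices to show that $\|\EE(\zeta_h\mid\mathcal F_0)\|_2\lesssim\lambda\sqrt p\,h^{3/2-\tau}$ for $h\ge2$. Replace $\epsilon_{h,l}$ by $\bar\epsilon=\EE(\epsilon_{h,l}\mid\eta_t,\,h/2<t\le h)$. By \eqref{deps}, \eqref{int} and Lemma \ref{burk}, the $L_2$-error has the required size. In $\sum_jv_j^\top x_{h-j}\bar\epsilon$, the terms with $j\ge h/2$ have conditional mean zero. In the other terms, replace $x_{h-j}$ by $\EE(x_{h-j}\mid\eta_t,\,t\ge1)$, at a total cost of at most $C\sqrt{ph}\,h^{1/2-\tau}$. What remains is independent of $\mathcal F_0$, and the claim follows.

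(c) Apply the bilinear bound in \eqref{lin} to $\{x_{i,l'}\}$ and $\{\epsilon_{i,l}\}$, using \eqref{deps}. If $v^{(l')}\in\RR^b$ collects the entries of $v$ that belong to coordinate $l'$, we get $\|v^\top Z(I)e_l\|_{q/2}\lesssim\lambda\sum_{l'}|v^{(l')}|$. This gives the second claim. It also bounds each entry of $Z(I)$, which gives the first.

(d) and (e) Suppose that $\|\nabla_t\xi_i\|_{2r}\le P\vartheta_j(i-t)$. Then
\[
\|\nabla_{t'}\nabla_t\xi_i\|_{2r}\le2P\sqrt{\vartheta_j(i-t)\vartheta_j(i-t')}.
\]
So $\nu^{-1/2}\sum_{i\in I}\xi_i$ satisfies the conditions of Lemma \ref{couple} with $A=CP\lambda$ and $B=CP\lambda^2/\sqrt\nu$.

For (d), take $\xi_i=v_j^\top x_{i-j}\epsilon_{i,l}$ and $r=2$. By \eqref{int} and Assumption \ref{a1},
\[
\|\nabla_{i-h}v_j^\top x_i\|_{4q/(q-4)}\le Cp^{1/4}\lambda^{3/2}\vartheta(h).
\]
With \eqref{deps} we may therefore take $P\lesssim p^{1/4}\lambda^{3/2}$. Now use Lemma \ref{couple}(a), and bound the variance by (b).

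For (e), the $j$th block of $Jz_i$ admits $P\lesssim\sqrt p$ with $2r=q/2$. Add the values of $A^2$, and those of $B$, over the $b$ blocks, and use $\|\Sigma^{-1}\|\le C$.

(f) Let $h=\lceil\lambda\rceil$ and $\bar x_i=\EE(x_i\mid\eta_{i-h},\dots,\eta_i)$, and define $\bar X_i$ accordingly. In the notation of Lemma \ref{burk}, each coordinate of $x-\bar x$ has
\[
\Theta\le C\sum_{t\ge0}\min\{h^{1/2-\tau},(t+1)^{-\tau}\}\le Ch^{3/2-\tau}\le Cp^{-1/2}.
\]
By \eqref{lin}, replacing $X_i$ by $\bar X_i$ changes each entry of the centered sum by at most $C\sqrt{\nu/p}$ in $L_{q/2}$. The whole matrix thus changes by at most $C\sqrt{bk\nu}$. Moreover $\|v^\top(X_i-\bar X_i)\|_q\le C$, so \eqref{int} holds for $\bar X_i$. With $\|\bar X_i\|_q\le C\sqrt k$, this gives $\|\EE(\bar X_i\bar X_i^\top)^2\|\le C\lambda^2k$. Apply Lemma \ref{matrix} with $r=q/2$ and step $b+h\le Cb\lambda$. \eop

\section{Auxiliary lemmas}

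The first lemma is standard in the theory of physical dependence; see \cite{Wu}.

\begin{lemma}\label{burk}
Let $r\ge2$, and let $S\in L_r$ be a function of countably many independent variables $\eta_t$, with values in a Euclidean space. For any index set $\mathcal T$,
\[
\|S-\EE(S\mid\eta_t,\,t\notin\mathcal T)\|_r^2\le C_r\sum_{t\in\mathcal T}\|\nabla_tS\|_r^2 .
\]
Let $\xi_i$ and $\xi_i'$ be centered real stationary functions of $\mathcal F_i$. Put $\Theta=\sum_{h\ge0}\|\nabla_{-h}\xi_0\|_q$, and define $\Theta'$ likewise. Then
\begin{equation}\label{lin}
\Big\|\sum_iw_i\xi_i\Big\|_q\le C\Theta|w|,\qquad
\Big\|\sum_{i,i'}w_{ii'}(\xi_i\xi'_{i'}-\EE\xi_i\xi'_{i'})\Big\|_{q/2}\le C\Theta\Theta'|w| .
\end{equation}
\end{lemma}

\noindent\textit{Proof}: Reveal the $\eta_t$, $t\in\mathcal T$, one at a time. The martingale increments have norms at most $\|\nabla_tS\|_r$, so Burkholder's inequality in Hilbert space gives the first claim. Young's convolution inequality then gives the linear bound. By the linear bound and H\"older's inequality, the $L_{q/2}$-norm of $\nabla_t$ of the double sum is at most
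\[
C\Theta'\sum_i\|\nabla_t\xi_i\|_q|w_{i\cdot}|+C\Theta\sum_{i'}\|\nabla_t\xi'_{i'}\|_q|w_{\cdot i'}| .
\]
Apply the first claim and Young's inequality again. \eop

\begin{lemma}\label{matrix}
Let $S_1,\dots,S_\nu$ be identically distributed self-adjoint matrices of dimension at most $n^C$, independent along each progression of step $h$. For fixed $r\ge2$,
\[
\Big\|\sum_i(S_i-\EE S_i)\Big\|_{\op,r}\lesssim\sqrt{h\nu\|\EE S_1^2\|}+h\lceil\nu/h\rceil^{1/r}\|S_1\|_{\op,r}.
\]
\end{lemma}

\noindent\textit{Proof}: Theorem A.1 of \cite{CGT} applies to independent, symmetrically distributed, self-adjoint matrices $T_i$ of dimension $D\ge3$. With $\ell=\max\{r,2\log D\}$, it states that
\[
\Big\|\sum_iT_i\Big\|_{\op,r}\le C\sqrt\ell\,\Big\|\sum_i\EE T_i^2\Big\|^{1/2}+C\ell\,\big(\EE\max_i\|T_i\|^r\big)^{1/r}.
\]
Symmetrize, apply this to each progression, and sum. \eop

\begin{lemma}\label{conc}
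(a) (Esseen's inequality) $\mathcal Q(\xi,h)\le Ch\int_{-1/h}^{1/h}|\EE e^{\mathrm i\theta\xi}|\,\dee\theta$.

(b) \citep{RV} For independent $\xi_j$ and $h_j>0$,
\[
\mathcal Q\Big(\sum_j\xi_j,\Big(\sum_jh_j^2\Big)^{1/2}\Big)\le C\max_j\mathcal Q(\xi_j,h_j).
\]
\end{lemma}

Part (b) is the one-dimensional case of the bound of Rudelson and Vershynin for concentration functions of projections, applied to the variables $\xi_j/h_j$.

\begin{lemma}[Theorem 8.3.1 of \cite{AGS}]\label{flow}
Let $r>1$, and let $h\mapsto\Gamma_h$ be a random curve in a Euclidean space that is continuously differentiable in $L_r$. The $L_r$-Wasserstein distance between the laws of $\Gamma_{h_0}$ and $\Gamma_{h_1}$ is at most $\int_{h_0}^{h_1}\|\EE(\dot\Gamma_h\mid\Gamma_h)\|_r\,\dee h$.
\end{lemma}

The cited theorem applies because these laws solve the continuity equation with velocity field $x\mapsto\EE(\dot\Gamma_h\mid\Gamma_h=x)$.

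\end{document}
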